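# Temlyakov's Rate for Boosting with Prescribed Step-Sizes is Optimal Except Under Quadratic Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental forward stagewise regression and $\varepsilon$-boosting add greedily selected base functions with step-sizes that are fixed in advance. Suppose the loss is a norm with modulus of smoothness at most $\gamma u^q$, and the target lies in the convex hull of the base class. Temlyakov showed that a suitable schedule gives error $m^{-r}$ after $m$ rounds for every $r<(1-1/q)/2$, and asked whether any schedule does better. We answer this question for both of his selection rules. For $1<q<2$, no schedule improves the exponent in the worst case, even if it is non-monotone and depends on the horizon. For $q=2$, the exponent can be improved in every such space, including $L_2$. As $\gamma$ grows, the best improvement lies between $e^{-O(\gamma^2)}$ and $e^{-\Omega(\sqrt\gamma)}$. For $q<2$ we also determine the optimal exponent when the weak learner is only approximately greedy.

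## 1 Introduction

The simplest boosting methods perform no line-search and never refit earlier coefficients. Each round selects a base function greedily and adds a predetermined multiple of it to the model. This scheme is known as incremental forward stagewise regression for least squares [5], as $\varepsilon$-boosting for other losses [12], and as a greedy algorithm with prescribed coefficients in approximation theory [16]. Once the selection rule is fixed, the only design choice is the step-size schedule. In this paper we determine how much a schedule can achieve.

We take the loss to be the norm of the residual, with modulus of smoothness at most $\gamma u^q$ for some $1<q\le2$, and we write $p=q/(q-1)$. The target lies in the convex hull of the base class, and the weak learner attains at least a fraction $t\in(0,1]$ of the best edge. Temlyakov [16] proved that the schedule $k^{-(1+1/q)/2}$ gives error $O(m^{-r})$ for every $r<t/(2p)$. He asks whether the exponent $1/(2p)$ obtained for $t=1$ is the best that this schedule, or any other, can achieve; see the paragraph after Theorem 4.3 in Chapter I of his 2025 survey [17].

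The table summarizes our answer, for large $\gamma$ in the first two rows.

| Setting | Exponent in [16] | Best exponent over all schedules |
|---|---|---|
| $q<2$, any $t$ | below $t/(2p)$ | exactly $t/(p(1+t))$ |
| $q=2$, $t=1$ | below $1/4$ | between $\frac14+e^{-O(\gamma^2)}$ and $\frac14+e^{-\Omega(\sqrt\gamma)}$ |
| least squares, $t=1$ | below $1/4$ | at least $2/7$ |

### Related Work, and Contributions

**Upper Bounds:** Greedy methods that rescale the current model in every round attain the exponent $1/p$ [3]. Without rescaling, the usual analysis bounds the edge from below by the excess loss divided by the sum of the step-sizes; see Zhang and Yu [18] and Temlyakov [15, 16]. For least squares with step-sizes proportional to the edge, Nelson and Temlyakov [11] obtained exponents above $1/4$, building on Konyagin and Temlyakov [8] and Sil'nichenko [13]. Those arguments use the symmetry of the inner product.

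Our improvement applies to every norm with $q=2$. It follows the gradients of the loss, which Freund, Grigas and Mazumder [4] identified, for AdaBoost and forward stagewise regression, as Mirror Descent iterates for minimizing the edge. If the usual analysis were tight, these gradients would trace a Lipschitz curve with a corner at every point. We exclude this by the finite tree argument of James [6], which also underlies quantitative differentiation in Banach spaces [2].

**Lower Bounds:** Lower bounds for matching pursuit and its weak version in Hilbert space were obtained by Livshitz and Temlyakov [10], Livshitz [9], and Klusowski and Siegel [7]. As in that line of work, we design the residuals first and read the base class off their differences. We then fit a norm to the design, in the spirit of smooth convex interpolation [14]. The main difficulty is that the schedule is arbitrary. In our examples, short steps advance along a slowly decaying curve and long steps make no progress at all.

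### 1.1 Notation

We write $\|\cdot\|$ for the norm of a real Banach space, $\|\cdot\|_*$ for its dual norm, and $\langle\cdot,\cdot\rangle$ for the pairing. Auxiliary Hilbert spaces have norm $|\cdot|$ and are identified with their duals. Throughout,
$$r_*:=\frac{t}{p(1+t)} .$$

## 2 Boosting with Prescribed Step-Sizes: A Brief Review

Let $\mathcal X(\gamma,q)$ be the class of Banach spaces in which
$$\tfrac12\big(\|x+uy\|+\|x-uy\|\big)-1\le\gamma u^q\qquad\text{whenever }\|x\|=\|y\|=1,\ u>0 .$$
For example, $L_q\in\mathcal X(1/q,q)$, and $L_b\in\mathcal X((b-1)/2,2)$ for $2\le b<\infty$. In such a space every $x\neq0$ has a unique norming functional $F_x$, defined by $\|F_x\|_*=1$ and $\langle F_x,x\rangle=\|x\|$.

A *base class*, or dictionary, is a subset $\mathcal D=-\mathcal D$ of the unit ball with dense span. The target $f$ belongs to the closed convex hull of $\mathcal D$.

**Algorithm 1** (Boosting with a schedule $c_0,c_1,\dots>0$). Start from the residual $x_0=f$. In round $k$:

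1. Select $g_k\in\mathcal D$ by one of two rules.
   - *Gradient rule:* $\langle F_{x_k},g_k\rangle\ge t\sup_{g\in\mathcal D}\langle F_{x_k},g\rangle$.
   - *Exact rule:* $g_k$ minimizes $\|x_k-c_kg\|$ over $g\in\mathcal D$.
2. Set $x_{k+1}\leftarrow x_k-c_kg_k$.

These are the algorithms $\mathrm{DGA}(t,\mathcal C)$ and $\mathrm{XGA}(\mathcal C)$ of [17]. For the exact rule we put $t=1$. If $x_k=0$, the gradient rule allows any $g_k$. A *run* is any sequence of admissible selections. For either rule, define
$$\mathrm{er}_m(\gamma,q,t):=\inf_{c_0,\dots,c_{m-1}>0}\ \sup\ \|x_m\| ,$$
where, as in [17], the supremum is over all $X\in\mathcal X(\gamma,q)$, base classes, targets and runs.

Let $E(x)=\|x\|^q/q$. Its gradient is $w(x)=\|x\|^{q-1}F_x$, with $w(0)=0$. Put
$$E_k=E(x_k),\qquad w_k=w(x_k),\qquad \lambda_k=\sup_{g\in\mathcal D}\langle w_k,g\rangle,\qquad S_k=1+\sum_{i<k}c_i .$$
We call $\lambda_k$ the *edge*. With $L=2\gamma+1$, Lemma A.1(a) gives, for both rules,
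$$E_{k+1}\le E_k-tc_k\lambda_k+Lc_k^q. \tag{1}$$
Since $x_j=f-\sum_{i<j}c_ig_i$, we also have, for all $i$ and $j$,
$$\langle w_i,x_j\rangle\le\lambda_iS_j,\qquad \langle w_i,x_i-x_j\rangle\le\lambda_i|S_j-S_i|. \tag{2}$$
In particular, $\lambda_k\ge qE_k/S_k$. The next bound is the standard argument of [16, 18], with the step-size tuned to $t$ and $m$.

**Proposition 2.1.** *The constant step-size $c=m^{-1+1/(p(1+t))}$ gives $E_m\le(1+L)m^{-qr_*}$.*

*Proof.* By (1), $E_{k+1}\le(1-tqc/S_k)E_k+Lc^q$. Since $(1-tqh)(1+h)^{tq}\le1$ for $h\ge0$,
$$S_{k+1}^{tq}E_{k+1}\le S_k^{tq}E_k+Lc^qS_{k+1}^{tq}.$$
Summing gives $E_m\le(mc)^{-tq}+Lmc^q$, which is the claim. ∎

## 3 Faster Rates Under Quadratic Smoothness

In this section $q=2$ and $t=1$, and either rule may be used.

### 3.1 The Standard Analysis is Never Tight

Lemma A.1(b) and (2) bound the movement of the gradients: for $i\le j$,
$$\frac{\|w_j-w_i\|_*^2}{4L}\le E_j-E_i-\langle w_i,x_j-x_i\rangle\le E_j-E_i+\lambda_i(S_j-S_i). \tag{3}$$
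The middle term is the Bregman distance of the Mirror Descent interpretation in [4], with the earlier iterate $w_i$ as comparison point.

The proof of Proposition 2.1 shows that $S_k^2E_k$ does not increase, apart from discretization error. We now show that it drops by a fixed factor whenever $S_k$ doubles.

**Lemma 3.1.** *There is $\theta=\theta(L)\in(0,1)$, with $\theta\ge\exp(-C_0L^2)$ for an absolute constant $C_0$, such that the following holds. Let $l$ be the first index with $S_l\ge2S_k$. If $c_i\le\theta S_k$ for $k\le i<l$ and $L\sum_{i=k}^{l-1}c_i^2\le\theta E_k$, then*
$$S_l^2E_l\le(1-\theta)S_k^2E_k .$$

*Proof.* All implied constants in this proof are absolute. Let $h=2^{-n}h_0$ and $\theta=h^3$. Here $h_0<1/4$ is a small absolute constant, and the integer $n$ is chosen at the end. Suppose the conclusion fails.

*Step 1: normalization.* Divide $x_i$ and $w_i$ by $\|x_k\|$, divide $c_i$ and $S_i$ by $S_k$, and multiply $\lambda_i$ by $S_k/\|x_k\|^2$. Then $\|x_k\|=S_k=1$, and (2) and (3) are preserved. Inequality (1) becomes
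$$E_{i+1}\le E_i-c_i\lambda_i+\nu_i,\qquad \nu_i\ge0,\qquad \sum_{i=k}^{l-1}\nu_i\le\theta/2 .$$
Put $V_i=S_i^2\|x_i\|^2$ and $d_i=\lambda_i-\|x_i\|^2/S_i\ge0$. Using $1\le S_{i+1}\le3$ and $(1+u)^2(1-2u)\le1$ for $u\ge0$, we get
$$V_{i+1}\le V_i-2c_id_i+18\nu_i .$$
Since $V_k=1$ and $V_l>1-\theta$, it follows that
$$|V_i-1|\le10\theta\quad(k\le i\le l),\qquad \sum_{i=k}^{l-1}c_id_i\le5\theta .$$

*Step 2: a grid on which the edge is nearly minimal.* For $s\in[1,2)$, let $x(s),w(s),\lambda(s),d(s)$ be the values at the index $i$ with $S_i\le s<S_{i+1}$. Then $s-\theta\le S_i\le s$ and $\int_1^2d(s)\,ds\le5\theta$.

By averaging, some $u\in[1,1+h)$ satisfies $\sum_{j=0}^{2^n}d(u+jh)\le5\theta/h=5h^2$. At every point $s=u+jh$ of this grid,
$$\|x(s)\|=s^{-1}+O(h^3),\qquad\lambda(s)=s^{-3}+O(h^2). \tag{4}$$
For an interval $I=[s,s']$ with endpoints on the grid, let $Q(I)=(w(s')-w(s))/(s'-s)$.

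*Step 3: the difference quotients are bounded.* If $I=[s,s+h]$, then (3) and (4) give
$$\|Q(I)\|_*^2\le\frac{4L}{h^2}\left(\frac1{2(s+h)^2}-\frac1{2s^2}+\frac h{s^3}+O(h^3)\right)=O(L). \tag{5}$$

*Step 4: there is a corner at every scale.* Let $s-v$, $s$ and $s+v$ be grid points with $v\ge h$. By (2) and (4),
$$\begin{aligned}
\langle w(s+v),x(s)\rangle&\le s\lambda(s+v)=s^{-2}-3vs^{-3}+O(v^2),\\
\langle w(s-v),x(s)\rangle&\le\|x(s-v)\|\,\|x(s)\|=s^{-2}+vs^{-3}+O(v^2),\\
\langle w(s),x(s)\rangle&=s^{-2}+O(v^2).
\end{aligned}$$
Hence
$$\|2w(s)-w(s+v)-w(s-v)\|_*\ge2vs^{-2}-O(v^2).$$
Since $s\le1+2h_0$ and $v\le h_0$, the right side is at least $v$ when $h_0$ is small enough. So the two halves $I_\pm$ of $I=[s-v,s+v]$ satisfy $\|Q(I_+)-Q(I_-)\|_*\ge1$.

The average of $Q(I_+)$ and $Q(I_-)$ is $Q(I)$. By Lemma A.1(c), one of the halves satisfies
$$\|Q(I_\pm)\|_*^2\ge\|Q(I)\|_*^2+\frac1{8L}.$$
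Start from $[u,u+h_0]$ and pass to such a half $n$ times. We reach an interval $I$ of length $h$ with $\|Q(I)\|_*^2\ge n/(8L)$. This contradicts (5) when $n=\lceil CL^2\rceil$ for a large absolute constant $C$. ∎

The next lemma converts such drops into a rate. For $a\in[1,2]$, consider the schedule
$$c_k=(k+1)^{-(2a+1)/(2a+2)} . \tag{6}$$
It satisfies $S_k\asymp(k+1)^{1/(2a+2)}$, $c_k=O(S_k^{-2a-1})$ and $\sum_{i\ge k}c_i^2=O(S_k^{-2a})$. Put $U_k=S_k^{2a}E_k$.

**Lemma 3.2.** *Suppose that whenever $k\ge k_0$ and $U_k\ge\bar U$, there is $l>k$ with $S_l\le3S_k$ and $U_l\le U_k$. Then $\|x_m\|\le Cm^{-a/(2a+2)}$ for all $m\ge1$, where $C$ depends only on $L$, $k_0$ and $\bar U$.*

*Proof.* By (1), if $j\ge k$ and $S_j\le3S_k$, then $U_j\le81(U_k+O(L))$. Also by (1), $U_0,\dots,U_{k_0}$ are bounded in terms of $L$ and $k_0$.

Form a chain of indices starting at $k_0$. Move from $k$ to $k+1$ if $U_k<\bar U$, and to the index $l$ of the hypothesis otherwise. Along the chain, $U_k\le\max\{U_{k_0},81(\bar U+O(L))\}$. The first inequality of the proof then bounds $U_j$ between consecutive indices of the chain. ∎

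**Theorem 3.1 (Complexity Under Quadratic Smoothness).** *Let $\theta$ be as in Lemma 3.1, and use the schedule (6) with $a=1+\theta/3$. In every $X\in\mathcal X(\gamma,2)$, every run of either rule with $t=1$ satisfies*
$$\|x_m\|\le C(\gamma)\,m^{-1/4-\theta/36}\qquad(m\ge1).$$

*Proof.* The hypotheses of Lemma 3.1 hold when $k$ and $U_k$ are large in terms of $L$. In that case $S_l\le3S_k$ and $U_l\le(1-\theta)3^{2\theta/3}U_k\le U_k$. Lemma 3.2 applies, and $a/(2a+2)\ge1/4+\theta/36$. ∎

For least squares, estimating $\langle x_j,x_k\rangle$ from both sides, as in [8, 11, 13], yields an explicit exponent. We have not optimized it.

**Proposition 3.1.** *In a Hilbert space with $t=1$, the schedule $c_k=(k+1)^{-11/14}$ gives $\|x_m\|\le Cm^{-2/7}$ for an absolute constant $C$.*

*Proof.* We verify the hypothesis of Lemma 3.2 with $a=4/3$. Let $k$ and $U_k$ be large.

If $\lambda_kS_k\ge2.68E_k$, then (1) gives $E_{k+1}\le(1-2.67c_k/S_k)E_k$, so $U_{k+1}\le U_k$.

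Otherwise, let $l$ be the first index with $S_l\ge\frac32S_k$, and put $v=S_l/S_k-1=\frac12+o(1)$. Since $w_i=x_i$, (2) gives
$$2E_k\le\lambda_k(S_j-S_k)+\lambda_jS_k\qquad(j\ge k).$$
Multiply by $c_j$, sum over $k\le j<l$, and bound $\sum c_j\lambda_j$ by (1). This yields
$$E_l\le(1-2v+1.34v^2)E_k+L\sum_{j\ge k}c_j^2 .$$
Since $0.335\cdot(3/2)^{8/3}<0.99$, we obtain $U_l\le0.99U_k+O(1)\le U_k$. ∎

## 4 Lower Bounds for Every Schedule

In this section $C$ denotes constants that depend only on $q$ and $t$. Fix $0<\eta\le1/20$. Put $A=1$ if $q<2$, and $A=\sqrt{\ln(1/\eta)}$ if $q=2$. For $s,s'>0$, let $\Delta(s,s')=\min\{|\ln(s'/s)|,1\}$.

### 4.1 A Slowly Decaying Curve

We realize the corner from Lemma 3.1, rounded off at scale $\eta$.

**Lemma 4.1.** *There exist $a\in[t,t(1+4\eta)]$, a smooth function $\varphi\ge0$ on $[0,\infty)$, and curves $z(s),F(s)$ in a Hilbert space $H_1$, with the following properties.*

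*(a) $\varphi(0)=0$, $\varphi(1)=1$ and $|\varphi'|\le a/t$. Moreover, $\varphi'=-a$ on $[1-\eta,1+\eta]$, and $\varphi'\le0$ on $[1-\eta,\infty)$.*

*(b) $\langle F(s),z(s')\rangle=(s'/s)^a\varphi(s'/s)\le1-\Delta(s,s')^2/C$.*

*(c) $|F(s)|\le1$, $\ |F(s)-F(s')|^p\le CA^p\Delta(s,s')^2$, $\ |z(s)|\le CA$, and $|z'(s)|\le C/(\eta s)$.*

*Proof.* Fix a smooth nondecreasing function $\zeta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\int_0^1\zeta=\frac12$. Set $a=t/(1-\frac32(1+t)\eta)$ and $\varphi(0)=0$, and let
$$\frac{\varphi'(s)}a=\frac1t-\Big(1+\frac1t\Big)\zeta\Big(\frac{s-1+2\eta}{\eta}\Big)+\zeta\Big(a(s-1)-\frac12\Big).$$
Integration gives (a), shows that $\varphi\ge0$, and shows that $\varphi(s)=0$ when $a(s-1)\ge\frac32$.

Let $K(u)=e^{au}\varphi(e^u)$. If $a(s-1)\le\frac12$, then $s^a\varphi(s)\le s^a(1-a(s-1))$. The right side equals $1$ at $s=1$ and has derivative $a(1+a)s^{a-1}(1-s)$. If $v=a(s-1)\in[\frac12,\frac32]$, the convexity of $\varphi$ on this range gives
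$$s^a\varphi(s)\le\tfrac12e^v\big(\tfrac32-v\big)\le\tfrac12\sqrt e<1 .$$
Hence $K(u)\le1-\min\{u^2,1\}/C$.

For $u\le\ln(1-2\eta)$ we have $K(u)=(a/t)e^{(a+1)u}$. For $2\le j\le4$, the derivative $\varphi^{(j)}$ is $O(\eta^{1-j})$ on an interval of length $\eta$ and is bounded elsewhere. Therefore $\|K\|_{L_1}+\|K''\|_{L_1}\le C$ and $\|K^{(4)}\|_{L_1}\le C\eta^{-2}$, so
$$|\widehat K(\omega)|\le C\min\{1,\ \omega^{-2},\ \eta^{-2}\omega^{-4}\}. \tag{7}$$
Take $H_1$ from Lemma A.3(a). Let $z(s)=K(\ln s-\cdot)$, and let $F(s)$ be evaluation at $\ln s$. Then (b) and (c) follow. ∎

Let $M\ge1$ and $\epsilon_0>0$ be parameters, and define
$$N(s)=\epsilon_0\eta s^{-a},\qquad\sigma(s)=\frac{aN(s)}s,\qquad y(s)=N(s)z(s),\qquad R(s)=MN(s)\sigma(s)^{p-1}.$$
Here $N$ will be the norm of the residual, $\sigma$ its rate of decrease, and $R$ the threshold between short and long steps. In each construction we fix $M$ first. We then take $\epsilon_0$ small in terms of $q,t,A$ and $M$.

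Lemma 4.1 gives $\langle F(s),y(s')\rangle=N(s)\varphi(s'/s)$. Consequently
$$0\le\langle F(s),y(s')\rangle\le\frac{s'\sigma(s)}t,\qquad|\langle F(s),y'(s')\rangle|\le\frac{\sigma(s)}t,\qquad|y'(s)|\le\frac{C\sigma(s)}\eta, \tag{8}$$
and
$$\langle F(s),-y'(s')\rangle=\sigma(s)\qquad\text{if }|s'/s-1|\le\eta. \tag{9}$$
With $d=p(1+a)$ and $\epsilon_0$ small, we also have $R(s)/s=M\sigma(s)^p/a\le\eta s^{-d}$.

Given a schedule, start from $T_0=1$. Call step $k$ *short* if $c_k\le R(T_k)$, and then set $T_{k+1}=T_k+c_k$. Otherwise call it *long*, and set $T_{k+1}=T_k$. Write $N_k,\sigma_k,R_k$ for the values at $T_k$.

In both cases $T_{k+1}^d\le T_k^d(1+T_k^{-d})^d\le T_k^d+2^d-1$. Since $a/d\le r_*+2\eta$, it follows that
$$N_k\ge\tfrac13\epsilon_0\eta\,m^{-r_*-2\eta}\qquad(0\le k\le m,\ m\ge1). \tag{10}$$
It remains to construct runs with $\|x_k\|=N_k$.

### 4.2 The Gradient Rule Can Be Made to Follow the Curve

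**Proposition 4.1.** *There is $\epsilon_0=\epsilon_0(q,t,A)>0$ with the following property. For every schedule $c_0,\dots,c_{m-1}$, there is a run of the gradient rule, in a finite-dimensional space of class $\mathcal X(CA^{2q},q)$, with $\|x_m\|\ge\frac13\epsilon_0\eta\,m^{-r_*-2\eta}$.*

*Proof.* Assume first that every $c_k\le5/4$.

*The norm.* Let $J$ vanish outside $[-2,2]$ and interpolate linearly the values
$$J(-2)=0,\qquad J(0)=1,\qquad J(3/2)=-1/2,\qquad J(2)=0 .$$
Then $|J(u)|\le1-\frac12\min\{|u|,1\}$. Lemma A.3(b) provides curves $W,G$ in a Hilbert space $H_2$ with $\langle G(B),W(B')\rangle=J(B'-B)$. In $H_1\otimes H_2$, consider all pairs
$$z=z(s)\otimes W(B),\qquad F=F(s)\otimes G(B).$$
For two such pairs, $\mathcal K=\langle F,z'\rangle$ is at least $-\frac12$, and
$$1-|\mathcal K|\ge\big(\Delta(s,s')^2+\min\{|B-B'|,1\}\big)/C .$$
Also $1-\mathcal K\le3(1-|\mathcal K|)$. Lemmas 4.1(c) and A.3(b) therefore give
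$$|F-\mathcal KF'|^p\le\big(|F-F'|+1-\mathcal K\big)^p\le CA^p(1-|\mathcal K|). \tag{11}$$
So Lemma A.2 applies with $\kappa=1/(CA)$ and $Z=CA$. It yields a norm of class $\mathcal X(CA^{2q},q)$ with $\|x\|\le CA|x|$. In this norm each $z$ is a unit vector with norming functional $F$.

*The run.* Let $h_k=c_k\sigma_k/N_k=ac_k/T_k\le3/2$. Start from $B_0=0$. Set $B_{k+1}=B_k$ at short steps and $B_{k+1}=B_k+h_k$ at long steps. Define
$$x_k=y(T_k)\otimes W(B_k),\qquad F_k=F(T_k)\otimes G(B_k),\qquad g_k=\frac{x_k-x_{k+1}}{c_k}.$$
Let $f=x_0$ and $\mathcal D=\{\pm f,\pm g_0,\dots,\pm g_{m-1}\}$, and let $X$ be the span of $\mathcal D$. Then $\|x_k\|=N_k$, and $F_k$ norms $x_k$.

At a long step $h_k>M\sigma_k^p$, so
$$\|g_k\|\le CA^2N_kh_k^{1/q}/c_k=CA^2\sigma_kh_k^{-1/p}\le CA^2M^{-1/p}.$$
Choose $M$ so that this is at most $1$. At a short step, (8) gives $\|g_k\|\le CA\epsilon_0$. Thus $\mathcal D$ lies in the unit ball when $\epsilon_0$ is small.

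*The selections are admissible.* We have $\langle F_k,g_k\rangle=\sigma_k$. For a short step this follows from (9), and for a long step from $J(h_k)=1-h_k$. It suffices to show that $|\langle F_k,g\rangle|\le\sigma_k/t$ for all $g\in\mathcal D$.

For $g=f$, and for $g=g_j$ with $j$ short, this follows from (8) and $|J|\le1$. If $j$ is long, then
$$\langle F_k,g_j\rangle=\langle F(T_k),y(T_j)\rangle\cdot\frac a{T_j}\cdot\frac{J(B_j-B_k)-J(B_{j+1}-B_k)}{h_j}.$$
For $j>k$, the first factor is at most $N_j$ and $|J'|\le1$. The absolute value is then at most $\sigma_j\le\sigma_k$. For $j<k$, both arguments of $J$ are nonpositive, and there $|J'|\le\frac12$. By (8), the absolute value is at most $a\sigma_k/(2t)\le\sigma_k/t$. The result now follows from (10).

*Larger steps.* Suppose the largest step is $c_j>5/4$, and put $\Lambda=\frac45c_j>1$. Apply the construction above to the schedule $c_{j+1}/\Lambda,\dots,c_{m-1}/\Lambda$. Call the resulting objects $X,\mathcal D,f$ and $x_i'$.

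Pass to the $\ell_q$-sum $\mathbb R\oplus_qX$, which still satisfies (14) with the same constant. For a small $\epsilon>0$, use the base class
$$(\{0\}\times\mathcal D)\ \cup\ \{(\pm\epsilon,0)\}\ \cup\ \{(\pm\epsilon,\pm\tfrac45f)\},$$
with independent signs. The target is $(\epsilon\beta_0,0)$, where $\beta_0\in(0,1)$ is chosen so that the recursion $\beta_{k+1}=\beta_k-c_k\operatorname{sgn}\beta_k$ avoids zero up to index $j+1$. Only finitely many values of $\beta_0$ fail.

In rounds $k<j$ select $(\epsilon\operatorname{sgn}\beta_k,0)$, and in round $j$ select $(\epsilon\operatorname{sgn}\beta_j,-\frac45f)$. Each selection maximizes the edge, and the residual becomes $(\epsilon\beta_{j+1},\Lambda f)$.

From then on follow the run in $X$, so that the residuals are $(\epsilon\beta_{j+1},\Lambda x_i')$. Their norming functionals are positive multiples of $(o(1),F_i)$ as $\epsilon\to0$. On the added base functions, $(o(1),F_i)$ is at most $\frac45\sigma_i/t+o(1)$. So the run is admissible for small $\epsilon$, and (10) again gives the bound. ∎

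### 4.3 The Exact Rule Can Be Made to Follow the Curve

The exact rule sees the curvature of the loss. We must therefore arrange that, at a long step, no base function reduces the norm. We do so by giving each short step a coordinate of its own.

**Proposition 4.2.** *Proposition 4.1 also holds for the exact rule, with $t=1$.*

*Proof.* *The norm and the run.* Work in $H_1\oplus\ell_2$, and take orthonormal vectors $e_*$, $e_j$ and $u_n$ $(j,n\ge0)$ in $\ell_2$. As in (11), choose $\kappa=1/(CA)$ so that the pairs $(z(s),F(s))$ satisfy (13). Put $\mu=\kappa/8$.

Let $n(k)$ be the number of long steps before round $k$, and define
$$v_k=u_{n(k)}+\sum_{j<k,\ j\text{ short}}\frac{c_j}{R_j}e_j,\qquad x_k=y(T_k)+\mu R_kv_k,\qquad F_k=F(T_k).$$
Then $z_k:=x_k/N_k=z(T_k)+b_kv_k$, where $b_k=\mu M\sigma_k^{p-1}$.

Since $R$ is decreasing, $|v_k|^2\le1+T_k/R_k\le2T_k/R_k$. Hence $b_k^2|v_k|^2\le2aM\sigma_k^{p-2}$. We will choose $M$ depending only on $q$, so $|z_k|\le CA$. Apply Lemma A.2 to the pairs $(z_k,F_k)$, $0\le k\le m$. The resulting norm is of class $\mathcal X(CA^{2q},q)$, and $\|x_k\|=N_k$.

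Let $f=x_0$ and $g_k=(x_k-x_{k+1})/c_k$. Let $\mathcal D$ consist of $f\pm\mu e_*$, the $g_k$, and their negatives, and let $X$ be its span.

If $j$ is long, then $g_j\in\ell_2$ and $|g_j|\le2\mu$. If $j$ is short, the $\ell_2$-component of $g_j$ is
$$-\mu\left(\frac{R_{j+1}}{R_j}e_j-\frac{R_j-R_{j+1}}{c_j}v_j\right).$$
Here $0\le R_j-R_{j+1}\le dc_jR_j/T_j$. For small $\epsilon_0$, this component is therefore within $\mu/5$ of $-\mu e_j$. Together with (8) and $\|x\|\le2|x|/\kappa$, these bounds place $\mathcal D$ in the unit ball. By (8), $|\langle F_k,g\rangle|\le\sigma_k$ for all $k$ and all $g\in\mathcal D$.

*Short steps are optimal.* If $k$ is short, (9) gives $\langle F_{k+1},g_k\rangle=\sigma_{k+1}$. So for every $g\in\mathcal D$,
$$\|x_k-c_kg\|\ge\langle F_{k+1},x_k\rangle-c_k\sigma_{k+1}=\langle F_{k+1},x_{k+1}\rangle=\|x_{k+1}\| .$$

*Long steps are optimal.* Let $k$ be long, so that $\|x_{k+1}\|=N_k$. We must show that $\|x_k-c_kg\|\ge N_k$ for all $g\in\mathcal D$. This is immediate if $\langle F_k,g\rangle\le0$. By Lemma 4.1(a), every other $g$ appears in the following table, in which $j$ is a short step. To each we assign a vector $\xi$.

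| $g$ | $\xi$ |
|---|---|
| $f\pm\mu e_*$ | $\mp e_*$ |
| $g_j$ with $j<k$ | $e_j$ |
| $-g_j$ with $T_j<(1-\eta)T_k$ | $-e_j$ |
| $g_j$ with $j>k$ | $e_j+u_{n(k)}$ |

Write $\Delta_i=\Delta(T_i,T_k)$. In each case $|\xi|\le\sqrt2$ and $\langle\xi,g\rangle\le-\mu/2$. Moreover,
$$|\langle\xi,v_i\rangle|\le1\ \text{ for all }i,\qquad\langle\xi,v_i\rangle\le\langle\xi,v_k\rangle\ \text{ if }\Delta_i\le\eta. \tag{12}$$
The first two cases are immediate. In the third, $\Delta_i\le\eta$ forces $i>j$. In the fourth, $\langle\xi,v_k\rangle=1$, and $i>j$ forces $n(i)>n(k)$ because step $k$ is long.

Put $\delta=4\sigma_k/\mu$, so that $\delta b_k=4M\sigma_k^p$, and set
$$\psi=\big(1-\delta\langle\xi,z_k\rangle\big)F_k+\delta\xi .$$
Then $\langle\psi,z_k\rangle=1$. For small $\epsilon_0$ we also have $\langle\psi,g\rangle\le\frac32\sigma_k-2\sigma_k$. Since $c_k>R_k$,
$$\langle\psi,x_k-c_kg\rangle\ge N_k\big(1+\tfrac12M\sigma_k^p\big).$$
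It therefore suffices to prove $\|\psi\|_*^p\le1+C_1\sigma_k^p$ with $C_1$ depending only on $q$, and to take $M=2C_1$.

Let $K_i=\langle F_k,z_i\rangle\in[0,1]$. Then $\langle\psi,z_i\rangle=K_i+\delta\tau_i$, where
$$\tau_i=b_i\langle\xi,v_i\rangle-K_ib_k\langle\xi,v_k\rangle,\qquad\delta|\tau_i|\le8M\sigma_0^p .$$
We claim that $\delta\tau_i\le\frac14(1-K_i)+\sigma_k^p$ when $\epsilon_0$ is small.

If $\Delta_i=1$, this holds because $1-K_i\ge1/C$. If $\Delta_i<1$, then $|b_i-b_k|\le Cb_k\Delta_i$. Use the second part of (12) when $\Delta_i\le\eta$, and the first part otherwise. With Lemma 4.1(b), this gives
$$\tau_i\le Cb_k\big(\Delta_i/\eta+1-K_i\big)\le Cb_k\eta^{-1}\sqrt{1-K_i}.$$
Hence $\delta\tau_i\le\frac14(1-K_i)+CM^2\sigma_k^{2p}/\eta^2$. The claim follows because $\sigma_k^p\le(a\epsilon_0\eta)^2$.

Since also $\langle\psi,z_i\rangle\ge-\frac14$, we obtain
$$|\langle\psi,z_i\rangle|^p\le\big(1-\tfrac34(1-K_i)+\sigma_k^p\big)^p\le1-\tfrac34(1-K_i)+p2^{p-1}\sigma_k^p .$$
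Next,
$$\psi-\langle\psi,z_i\rangle F_i=\big(1-\delta\langle\xi,z_k\rangle\big)(F_k-K_iF_i)+\delta\big(\xi-\langle\xi,z_i\rangle F_i\big),$$
and this vector has length at most $2|F_k-K_iF_i|+4\delta$. By (13) and $\kappa\delta=32\sigma_k$,
$$\kappa^p|\psi-\langle\psi,z_i\rangle F_i|^p\le\tfrac12(1-K_i)+2^{p-1}(128\sigma_k)^p .$$
Adding the two estimates and taking the supremum over $i$ gives the required bound on $\|\psi\|_*^p$, by its definition in Lemma A.2. So $(g_k)$ is a run of the exact rule, and (10) completes the proof. ∎

### 4.4 The Optimal Exponent

**Theorem 4.1 (Complexity of Boosting with Prescribed Step-Sizes).** *For either rule there is $\gamma_0=\gamma_0(q,t)$ such that the following hold for all $\gamma\ge\gamma_0$ and $m\ge2$, with $C'=C'(\gamma,q,t)$.*

*(i) If $1<q<2$, then*
$$\frac{m^{-r_*}}{C'\ln m}\le\mathrm{er}_m(\gamma,q,t)\le C'm^{-r_*}.$$

*(ii) If $q=2$, then*
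$$\frac1{C'}\,m^{-r_*-2\exp(-\sqrt\gamma/C)}\le\mathrm{er}_m(\gamma,2,t)\le C'm^{-r_*}.$$
*For $t=1$ the upper bound improves to $C'm^{-1/4-\exp(-C\gamma^2)}$.*

*Proof.* The upper bounds are Proposition 2.1 and Theorem 3.1. The lower bounds come from Propositions 4.1 and 4.2.

If $q<2$, then $A=1$, so neither the smoothness constant nor $\epsilon_0$ depends on $\eta$. Take $\eta=\min\{1/20,1/\ln m\}$. If $q=2$, the smoothness constant is at most $C\ln^2(1/\eta)$. This permits $\eta=\exp(-\sqrt\gamma/C)$ for a suitable $C$. ∎

This answers Temlyakov's question. For $q<2$, the exponent $(1-1/q)/2$ is optimal over all schedules. For $q=2$, it is not optimal in any single space, yet no larger exponent holds in all of them. The two cases differ because of (3): when $q=2$ the gradients must move along a Lipschitz curve, whereas for $q<2$ a Hölder curve suffices, and such a curve can have a corner at every point.

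The lower bound also extends to some adaptive step-sizes. In Section 4.2, the numbers $\|x_k\|$ and $\langle F_{x_k},g_k\rangle$ depend only on $c_0,\dots,c_{k-1}$. The bound for the gradient rule therefore holds for every deterministic rule that computes $c_k\in(0,5/4]$ from the current and past values of these numbers.

The lower bounds concern the worst case over norms and runs. The norms are built for the purpose, and ties are broken unfavorably. We do not determine the best exponent in a particular space such as $L_2$.

## A Appendix

The first lemma collects standard facts about smooth norms; compare [1].

**Lemma A.1.** *Let $X\in\mathcal X(\gamma,q)$ and $L=2\gamma+1$.*

*(a) $E(x+y)\le E(x)+\langle w(x),y\rangle+L\|y\|^q$.*

*(b) If $q=2$, then $E(y)-E(x)-\langle w(x),y-x\rangle\ge\|w(y)-w(x)\|_*^2/(4L)$.*

*(c) If $q=2$, then $\frac12(\|u+v\|_*^2+\|u-v\|_*^2)\ge\|u\|_*^2+\|v\|_*^2/(2L)$.*

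*Proof.* (a) The case $x=0$ is trivial, so by homogeneity let $\|x\|=1$. Put $b=\|x+y\|-1$. Then $|b|\le\|y\|$. Since $\|x-y\|\ge1-\langle F_x,y\rangle$, smoothness gives $b\le\langle F_x,y\rangle+2\gamma\|y\|^q$. Now use $(1+b)^q\le1+qb+|b|^q$, which holds for $b\ge-1$.

(b) The convex function $\Phi=E-\langle w(x),\cdot\rangle$ is minimized at $x$. By (a),
$$\Phi(x)\le\Phi(y+v)\le\Phi(y)+\langle w(y)-w(x),v\rangle+L\|v\|^2 .$$
Take the infimum over $v$.

(c) For all $x$ and $y$, the left side is at least
$$\langle u+v,x+y\rangle+\langle u-v,x-y\rangle-E(x+y)-E(x-y).$$
By (a), this is at least $2\langle u,x\rangle-\|x\|^2+2\langle v,y\rangle-2L\|y\|^2$. Take the supremum over $x$ and $y$. ∎

**Lemma A.2.** *Let $(z_i,F_i)$ be pairs in a Hilbert space with $|F_i|\le1$ and $|z_i|\le Z$. Put $K_{ki}=\langle F_k,z_i\rangle$. Suppose that $K_{ii}=1$ and that, for some $\kappa\in(0,1]$ and all $i,k$,*
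$$(4\kappa)^p|F_k-K_{ki}F_i|^p\le1-|K_{ki}|. \tag{13}$$
*Let $\|\cdot\|$ be the norm whose dual norm is given by*
$$\|\psi\|_*^p=\sup_i\Big(|\langle\psi,z_i\rangle|^p+\kappa^p|\psi-\langle\psi,z_i\rangle F_i|^p\Big).$$
*Then $\|x\|\le2|x|/\kappa$ and $\|z_i\|=\|F_i\|_*=1$. With $\Gamma=(6Z/\kappa)^q$,*
$$\|x+y\|^q+\|x-y\|^q\le2\|x\|^q+2\Gamma\|y\|^q. \tag{14}$$
*Every Banach space that satisfies (14) belongs to $\mathcal X(\Gamma,q)$.*

*Proof.* Let $n_i(\psi)^p$ denote the $i$-th term of the supremum. Since $Z\ge1$, the triangle inequality gives
$$\tfrac\kappa2|\psi|\le n_i(\psi)\le3Z|\psi| .$$
So $\|\cdot\|_*$ is an equivalent norm, and $\|x\|\le2|x|/\kappa$. The definition gives $\|z_i\|\le1$, and (13) gives $\|F_i\|_*\le1$. Both are equalities because $K_{ii}=1$.

In a Hilbert space, $|u+v|^p+|u-v|^p\ge2|u|^p+2|v|^p$ for $p\ge2$. The same inequality therefore holds for each $n_i$. Using $n_i(v)\ge\frac{\kappa}{6Z}\|v\|_*$ and taking suprema,
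$$\|u+v\|_*^p+\|u-v\|_*^p\ge2\|u\|_*^p+2\Big(\frac\kappa{6Z}\Big)^p\|v\|_*^p .$$
Substituting this in
$$\frac{\|x+y\|^q+\|x-y\|^q}q=\sup_{u,v}\left(2\langle u,x\rangle+2\langle v,y\rangle-\frac{\|u+v\|_*^p+\|u-v\|_*^p}p\right)$$
gives (14). Finally, (14) bounds the modulus of smoothness by $(1+\Gamma u^q)^{1/q}-1\le\Gamma u^q$. ∎

**Lemma A.3.** *(a) There is a translation- and reflection-invariant Hilbert space $H_1$ of real functions on $\mathbb R$ whose evaluation functionals satisfy*
$$|\delta_u|\le1,\qquad|\delta_u-\delta_{u'}|\le CA|u-u'|^{2/p}.$$
*Every $K$ that obeys (7) satisfies $|K|_{H_1}\le CA$ and $|K'|_{H_1}\le C/\eta$.*

*(b) There are curves $W,G$ in a Hilbert space $H_2$ with $\langle G(B),W(B')\rangle=J(B'-B)$, $|G(B)|\le1$, $|W(B)|\le C$, and*
$$|G(B)-G(B')|\le C|B-B'|^{1/p},\qquad|W(B)-W(B')|\le C|B-B'|^{1/q}.$$

*Proof.* We use the Sobolev spaces $H^\alpha(\mathbb R)$ with $\alpha>1/2$ and squared norm $\int(1+|\omega|)^{2\alpha}|\hat v(\omega)|^2d\omega$. We rescale the norm by a constant depending only on $q$ so that $|\delta_u|\le1$. Define
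$$I_\beta(h)=\int\min\{\omega^2h^2,1\}(1+|\omega|)^{-\beta}\,d\omega .$$
Then $|\delta_u-\delta_{u+h}|^2\le CI_{2\alpha}(h)$. For $1<\beta<3$, scaling gives $I_\beta(h)\le C_\beta|h|^{\beta-1}$. For $\beta>3$, we have $I_\beta(h)\le2h^2/(\beta-3)$.

(a) Take $\alpha=\frac12+\frac2p<\frac32$ if $q<2$, and $\alpha=\frac32+1/\ln(1/\eta)$ if $q=2$. The bound on the evaluations follows from the estimates on $I_\beta$. Splitting the integrals at $|\omega|=1$ and $|\omega|=1/\eta$, we obtain from (7) that
$$|K|_{H_1}^2\le C\Big(1+\int_1^{1/\eta}\omega^{2\alpha-4}d\omega+\eta^{3-2\alpha}\Big)\le CA^2,\qquad|K'|_{H_1}^2\le C\eta^{1-2\alpha}\le C\eta^{-2}.$$

(b) Take $\alpha=\frac12+\frac1p$, $G(B)=\delta_B$ and $W(B)=J(B-\cdot)$. Since $|\hat J(\omega)|\le C(1+|\omega|)^{-2}$, the curve $W$ is bounded. The squared increments of $G$ and $W$ at lag $h$ are at most $CI_{1+2/p}(h)$ and $CI_{3-2/p}(h)$, respectively. ∎
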